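\documentclass[11pt]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Reinforced Max-Sum with redrawn noise trains the binary perceptron at small load in $O(\log N)$ sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reinforced message passing has been used for twenty years to train perceptrons with binary synapses, on the strength of simulations. We prove that it succeeds in the case of the Max-Sum (MS) equations of Baldassi and Braunstein, with two changes: the symmetry-breaking noise is redrawn at every sweep, and the reinforcement factor is capped at a constant slightly above one. The messages are exact, and no decimation or repair stage is added. With $N$ synapses and up to $\alpha_0N$ random patterns, the algorithm stores any given labelling without errors in $O(\log N)$ sweeps, with probability at least $1-\varepsilon$. The constant $\alpha_0>0$ is small, depends on $\varepsilon$ and on the reinforcement schedule, and is not computed. The same conclusion holds at every load up to $2$ if the algorithm is initialized from weights which have a positive margin up to a small mean square deficit. The proof compares the stability of each pattern with a reflected fractional Brownian motion of Hurst index $1/4$, whose persistence exponent makes the patterns decouple as the synapses freeze.
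\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A perceptron with binary synapses is the simplest neural network whose training is a combinatorial problem: one looks for $N$ weights equal to $\pm1$ which correctly classify $M=\alpha N$ examples. For random examples, solutions exist up to a load $\alpha_c\simeq0.83$, as predicted in \cite{KM} and proved, subject to numerical conditions, in \cite{DS,Huang}. The Statistical Physics analysis shows that most solutions are isolated \cite{HK}. Nevertheless, Belief Propagation finds solutions up to $\alpha\simeq0.74$ in simulations, provided that each local field is \emph{reinforced} by a multiple of its previous value \cite{BZ}. Simple learning rules derived from it perform almost as well \cite{BBBZ}.

Baldassi and Braunstein \cite{BB} studied a zero-temperature version of this scheme, the reinforced Max-Sum (MS) algorithm with random external fields. They showed that its messages can be computed exactly by sorting, and estimated its algorithmic capacity at about $0.755$. They also found that the number of sweeps grows as a power of $N$, and they noted that the behaviour of the reinforced equations had no theoretical justification.

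Rigorous results have followed a different route. Kim and Roche \cite{KR} reached a small positive load by fixing the synapses in batches of decreasing size (see also \cite{ALS}). Larger loads were obtained with discrepancy algorithms \cite{LSZ}, on-line control \cite{JL} and iterated linear programs \cite{ZL}. Building on \cite{HSS}, Zhang and Sun \cite{ZS} reached $\alpha\simeq0.7624$ with a fixed number of approximate message-passing steps, followed by a linear program and spectral rounding. None of these works analyses a reinforced iteration. MS is known to be correct on some problems with a tight linear relaxation, such as bipartite matching \cite{BSS}, but those arguments do not apply here. To our knowledge, no reinforced message-passing algorithm has been proved to solve the binary perceptron at any positive load.

In this paper we give such a proof. We keep the exact MS messages of \cite{BB} and make two changes: the random field is redrawn at each sweep, and the reinforcement factor stops growing at a value slightly above one. At small load, the algorithm then reaches zero errors in $O(\log N)$ sweeps (Theorem~\ref{thm:cold}). At any load up to $2$, it does so from every approximate solution with a positive margin (Theorem~\ref{thm:warm}). We do not improve the load reached in \cite{ZS}, and we do not prove the value $0.755$.

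The mechanism is heuristically as follows. Reinforcement freezes the synapses progressively. When a fraction $V$ of them is still undecided, they can serve about $NV$ patterns without interference. The rescaled fields diffuse, so the stability of a pattern is a signed count of Brownian particles on either side of the origin. Such counts fluctuate like a fractional Brownian motion of Hurst index $H=1/4$ \cite{Harris,DGL}, and the MS messages reflect this motion at zero. By Molchan's persistence theorem \cite{Molchan,Aurzada}, the reflected motion is within a distance $y$ of zero with probability about $y^{(1-H)/H}=y^3$. The remaining fluctuations have size $y=\sqrt V$, so only $MV^{3/2}$ patterns are still sending messages. The effective load $\alpha\sqrt V$ therefore tends to zero. The multiscale structure which is built by hand in \cite{KR} appears here by itself. Our proof obtains the exponent $11/10$ in place of $3/2$, which is enough.

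Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:ms} gives the equations and the two theorems, and Sec.~\ref{sec:conv} derives the theorems from three estimates, which are proved in the Appendix.

\section{The network model\label{sec:model}}

We consider a single unit with weights $W\in\{-1,1\}^N$, where $N$ is odd. The patterns are $\xi^\mu\in\{-1,1\}^N$, with desired outputs $\sigma^\mu_D=\pm1$, for $\mu=1,\dots,M$. We always assume $\alpha=M/N\le2$. Let $A$ be the $M\times N$ matrix with entries $a_{\mu i}=\sigma_D^\mu\xi_i^\mu$. Then $(AW)_\mu$ is the stability of pattern $\mu$, and $W$ is a \emph{solution} if all stabilities are positive.

We need only two properties of the data. A vector is $k$-sparse if it has at most $k$ non-zero entries. Put $L(k)=\log(2eN/k)$, and let $C_0$ be a large absolute constant. We call $A$ \emph{admissible} if, for every $1\le k\le2N$:
\begin{itemize}
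\item[(A1)] every submatrix with at most $k$ rows and at most $k$ columns has squared operator norm at most $C_0kL(k)$;
\item[(A2)] $|N^{-1}\langle A^Tv,A^Tw\rangle-\langle v,w\rangle|\le C_0\sqrt{kL(k)/N}$ for all $k$-sparse unit vectors $v,w$.
\end{itemize}
In particular $\|A\|^2\le2C_0N$.

Independent unbiased inputs give an admissible matrix with probability $1-o(1)$. Indeed, a bilinear form on given supports is bounded by twice its maximum over $1/4$-nets, and all these nets together contain $e^{O(kL(k))}$ pairs. Hoeffding's inequality for (A1), Bernstein's for (A2), and a union bound give the claim.

Both properties are unchanged when rows change sign, so they hold for all $2^M$ labellings at once. Our results thus apply to random labels, to labels given by a teacher, and to labels chosen after seeing the inputs. From now on $A$ is fixed, and probabilities refer to the noise of the algorithm.

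We write $x_\pm=\max(\pm x,0)$. The variable $Z$ is standard Gaussian, and $\varphi_b$ is the centred Gaussian density of variance $b$.

\section{The Max-Sum algorithm\label{sec:ms}}

Let $\gamma_i^t$ be independent standard Gaussian variables. Starting from fields $\psi^0_i$ and messages $\phi^1_{\mu\to i}=0$, sweep $t\ge1$ computes in parallel
\begin{eqnarray}
\psi_i^t&=&\rho_t\,\psi_i^{t-1}+\gamma_i^t+\sum_\mu\phi^t_{\mu\to i},\qquad
\psi^t_{i\to\mu}=\psi_i^t-\phi^t_{\mu\to i},\qquad W_i^t=\sgn\psi_i^t,\label{eq:psi}\\
\phi^{t+1}_{\mu\to i}&=&\frac12\bigg(\max_{\substack{W:\,W_i=1\\(AW)_\mu>0}}\sum_{j\ne i}W_j\psi^t_{j\to\mu}
-\max_{\substack{W:\,W_i=-1\\(AW)_\mu>0}}\sum_{j\ne i}W_j\psi^t_{j\to\mu}\bigg).\label{eq:phi}
\end{eqnarray}
The equations of \cite{BB} are recovered when $\rho_t=rt$ and $\gamma_i^t$ does not depend on $t$. The amplitude of the noise is immaterial, since the equations are homogeneous.

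A \emph{schedule with cap $\rho$} is a sequence of positive numbers $\rho_t$, independent of $N$, which equals $\rho$ for all large $t$. An example is $\rho_t=\min(rt,\rho)$ for any fixed $r>0$. We set
\[
T=\lceil0.93\,\log N/\log\rho\rceil .
\]

\subsection{Main results}

There is an absolute constant $\bar\rho>1$ for which the following theorems hold.

\begin{theorem}\label{thm:cold}
For every schedule with cap $\rho\in(1,\bar\rho]$ and every $\varepsilon>0$, there are $\alpha_0>0$ and $N_0$ with this property. If $N\ge N_0$, $M\le\alpha_0N$ and $A$ is admissible, then for the iteration \eqref{eq:psi}--\eqref{eq:phi} started from $\psi^0=0$, the vector $W^T$ is a solution with probability at least $1-\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:warm}
Let $\rho_t=\rho\in(1,\bar\rho]$ for all $t$, and let $\kappa,\varepsilon>0$. There are $\Omega,\epsilon_0>0$ and $N_0$ with this property. Suppose that $N\ge N_0$, $M\le2N$, $A$ is admissible, and $W^0\in\{-1,1\}^N$ satisfies
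\begin{equation}
\sum_\mu\Big(\kappa-(AW^0)_\mu/\sqrt N\Big)_+^2\le\epsilon_0N.\label{eq:deficit}
\end{equation}
Then the iteration started from $\psi_i^0=\Omega|\gamma_i^0|W_i^0$ reaches a solution within $T$ sweeps, with probability at least $1-\varepsilon$.
\end{theorem}

Since the matrix is fixed, $j$ independent runs all fail with probability at most $\varepsilon^j$.

In Theorem~\ref{thm:warm}, $W^0$ may depend on $A$ in any way, and it may misclassify a small positive fraction of the patterns. For instance, \eqref{eq:deficit} holds within Hamming distance $\epsilon_0N/(8C_0)$ of any vector whose stabilities are all at least $\kappa\sqrt N$. For random data, such vectors exist with high probability, for some $\kappa>0$, at every load below $0.7624$ \cite[Theorem 2]{ZS}. Approximate solutions were already known to be repairable by dedicated procedures \cite{DS,ZS}. What is new is that the MS iteration repairs them.

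\subsection{Messages as order statistics}

Let $R_t=R_0\rho_1\cdots\rho_t$ and $\theta_t=1/R_t$, with $R_0$ chosen so that $\sum_{t\ge1}\theta_t^2=1$. Define
\[
h^t=\psi^t/R_t,\qquad V_t^2=\sum_{s>t}\theta_s^2,\qquad n_t=NV_t,\qquad\omega_t=\varphi_{1-V_t^2}(0).
\]
Thus $V_0=1$, $V_\infty=0$, and both $V_t$ and $\theta_t$ are within constant factors of $\rho^{-t}$. The quantity $n_t$ is the order of the number of undecided synapses. Writing $\phi^t_{\mu\to i}=R_ta_{\mu i}u^t_{\mu\to i}$, eq.~\eqref{eq:psi} becomes
\begin{equation}
h^t=h^{t-1}+d^t+\theta_t\gamma^t,\qquad d_i^t=\sum_\mu a_{\mu i}u^t_{\mu\to i}.\label{eq:h}
\end{equation}
Let $\cF_t$ be generated by the noise up to time $t$. The drift $d^t$ is $\cF_{t-1}$-measurable.

Fix $\mu$ and $t$, put $m=(N+1)/2$, and order the numbers $\chi_j=a_{\mu j}h_j^t-u^t_{\mu\to j}$ as $\chi_{(1)}>\dots>\chi_{(N)}$. Ties and zeros have probability zero. In \eqref{eq:phi}, the choice $W_i=a_{\mu i}$ requires at least $m-1$ of the other products $a_{\mu j}W_j$ to be positive, and the opposite choice requires at least $m$. Hence $\rho_{t+1}u^{t+1}_{\mu\to i}$ is the negative part of the $m$-th largest $\chi_j$ with $j\ne i$. This is the binary update of \cite{BB}. It follows that $u^{t+1}_{\mu\to i}$ takes one of the two non-negative values
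\begin{equation}
u_\mu^{t+1}=(\chi_{(m+1)})_-/\rho_{t+1},\qquad u_\mu^{t+1}-g_\mu^{t+1}=(\chi_{(m)})_-/\rho_{t+1},
\end{equation}
which define $u^{t+1}_\mu$ and the gap $g_\mu^{t+1}\ge0$. Therefore
\begin{equation}
d^t=A^Tu^t+e^t,\qquad\|e^t\|_\infty\le\sum_\mu g_\mu^t .\label{eq:e}
\end{equation}
With linear-time selection a sweep costs $O(MN)$ arithmetic operations, so the runs in both theorems cost $O(MN\log N)$.

The \emph{cavity stability} is $\Delta_\mu^t=\sum_j\sgn\chi_j$. We have $u_\mu^{t+1}>0$ exactly when $\Delta_\mu^t\le1$, and we then call the pattern \emph{active}. The total activity is
\[
U_t=\sum_{\mu:\,\Delta_\mu^t\le1}\big(1+(\Delta_\mu^t)^2/n_t\big),\qquad U_0=0 .
\]
Since $(AW^t)_\mu\ge\Delta_\mu^t$, the vector $W^t$ is a solution whenever $t\ge1$ and $U_t<1$.

\section{Convergence of the algorithm\label{sec:conv}}

We describe the proof for $\psi^0=0$. The changes needed for Theorem~\ref{thm:warm} are given in Sec.~\ref{sub:warm}.

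\subsection{Parameters and good events}

Let $K$ be the largest integer such that $\Lambda=\rho^K\le(\rho-1)^{-1/8}$, and put $\lambda=\log\Lambda$. We choose $\bar\rho\le3/2$ so close to $1$ that $\Lambda$ exceeds a large absolute constant. The symbol $\lesssim$ hides absolute constants, whereas $C$ and $c$ may depend on the schedule, and on nothing else. Note that $\rho-1\le\Lambda^{-8}$, $1/\log\rho\lesssim\Lambda^8$ and $K\lesssim\Lambda^9$.

We next choose $\delta>0$ small in terms of the schedule. For $\eta>0$, let
\[
k_t=\lceil\eta NV_t^{21/20}\rceil,\qquad L_t=L(k_t),\qquad\beta_t=(k_t/n_t)^{1/4},\qquad\ell=\log^2N .
\]
The size $N$ is always taken large last. Then for $t\le T$ we have $k_t\ge N^{1/50}$, $\beta_t\le(2\eta)^{1/4}V_t^{1/80}$ and $L_t\lesssim\log(1/\beta_t)$. We can thus fix $\eta$ so that
\begin{equation}
\sum_{t\le T}\beta_tL_t^3\le\delta^5.\label{eq:beta}
\end{equation}
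Finally, $t_0$ is a fixed time such that $V_{t_0}\le\delta^4$ and $\rho_t=\rho$ for $t\ge t_0$.

For a Lipschitz function $f$ and $j=1,2$, put
\[
|f|_j=\operatorname*{ess\,sup}_xe^{j|x|}\big(|f(x)|+|f'(x)|\big),\qquad
m_t(f)=V_t^{-1}\,\E f\Big(\sqrt{1-V_t^2}\,Z/V_t\Big),
\]
so that $|m_t(f)|\le C|f|_1$. Let $Q_\mu^t(z)=\sum_j\sgn(a_{\mu j}h_j^t+z)$. A time $1\le t\le T$ is \emph{good} if the following four conditions hold.
\begin{itemize}
\item[(G1)] For $f(x)=e^{-|x|}$ and for every even $f$ with $|f|_2\le1$, all $k_t$-sparse unit vectors $v,w$ satisfy
\[
\Big|\frac1{n_t}\sum_if(h_i^t/V_t)(A^Tv)_i(A^Tw)_i-m_t(f)\langle v,w\rangle\Big|\le\delta^2 .
\]
\item[(G2)] For all $\mu$ and all $-\beta_tV_t\le z\le z'\le\beta_tV_t$,
\[
|Q^t_\mu(z')-Q^t_\mu(z)-2N\omega_t(z'-z)|\le\delta N(z'-z)+\ell .
\]
\item[(G3)] $U_t\le k_t$.
\item[(G4)] $\sum_{\mu:\,\Delta_\mu^t\le1}\exp(\delta Ng_\mu^{t+1})\le N/V_t$.
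\end{itemize}
Condition (G1) says that the undecided synapses are a fair sample of the columns of $A$. When $v=w$ is a coordinate vector, it controls the plain sum $\sum_if(h_i^t/V_t)$. At time $0$ we require only (G1), which follows from (A2).

Let $\cG_t$ be the event that all times up to $t$ are good. Let $\cE_t$ be the event that $\cG_{t-1}$ holds and that (G1) and (G2) hold at time $t$. Thus $\cG_t\subset\cE_t\subset\cG_{t-1}$. We set $\cE_0=\cG_0$, and take both events to be empty for $t>T$.

\begin{proposition}\label{prop:good}
Uniformly in $1\le t\le T$,
\[
\Prob(\cG_{t-1}\setminus\cG_t)\le\Prob(\cE_t,\ U_t>k_t)+2\alpha V_t+o(1/T).
\]
\end{proposition}

It thus remains to bound the expected activity.

\subsection{The equation for the stabilities}

For $s\le t\le\infty$, let $H_{s,t}(h)=\E\sgn\big(h+\sqrt{V_s^2-V_t^2}\,Z\big)$, acting on vectors entry by entry. This is the expected weight at time $t$, given the field at time $s$, if no more messages are sent. For $1\le s\le t$, define
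\begin{eqnarray*}
D_{s,t}&=&A\big[H_{s-1,t}(h^{s-1}+d^s)-H_{s-1,t}(h^{s-1})\big],\\
X_{s,t}&=&\one_{\cG_{s-1}}\,A\big[H_{s,t}(h^s)-H_{s-1,t}(h^{s-1}+d^s)\big].
\end{eqnarray*}
The $X_{s,t}$ are martingale differences in $s$. On $\cG_{t-1}$ the sum telescopes:
\begin{equation}
AW^t=Y^t+\sum_{s\le t}D_{s,t},\qquad Y^t=\sum_{s\le t}X_{s,t}.\label{eq:tele}
\end{equation}
The main effect of a message is to raise the stability of its own pattern by $p_\mu^t=2N\omega_tu_\mu^t\ge0$. We define the interference $I^t$ as the remainder in
\begin{equation}
\Delta^t=\Delta^{t-1}+p^{t-1}+Y^t-Y^{t-1}+\sqrt{n_t}\,I^t .\label{eq:dyn}
\end{equation}

\begin{proposition}\label{prop:dyn}
Let $\vartheta=1/(4K\Lambda)$.
\begin{itemize}
\item[(a)] On $\cG_t$, the vector $u^{t+1}$ is $k_t$-sparse, $N\|u^{t+1}\|\le C\sqrt{n_tU_t}$, and $N\|e^{t+1}\|_\infty\le\beta_t\sqrt{n_tU_t}$.
\item[(b)] For $t\ge1$, on $\cE_t$, $\ \|\Delta^t-AW^t+p^t\|\le C\delta\sqrt{n_tU_{t-1}}$.
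\item[(c)] For $t>t_0$, on $\cG_t$, $\ p_\mu^{t+1}\ge\frac12(\Delta_\mu^t)_--C\ell$ for every $\mu$.
\item[(d)] For $t>t_0$, on $\cE_t$, $\ \sum_\mu(I_\mu^t)^2\,\one\{|I_\mu^t|>\vartheta\}\le C\delta^2\sum_{s<t}(V_t/V_s)^{3/2}U_s$.
\end{itemize}
\end{proposition}

We divide time into blocks with endpoints $t_j=t_0+jK$, so that $V_t$ decreases by the factor $\Lambda$ in each block. Fix a pattern $\mu$ and a block. The noise created in this block is
\[
G^t=n_{t_j}^{-1/2}\sum_{t_j<s\le\min(t,t_{j+1})}(X_{s,t})_\mu,\qquad t_j\le t\le\infty .
\]
Let $S\ge1$ be the smallest number such that
\begin{eqnarray*}
&&|G^t|\le S,\qquad|G^t-G^{t-1}|\le\Lambda^{-2}S\qquad(t_j<t\le t_{j+1}),\\
&&|G^t-G^\infty|\le\Lambda^{-1/2}(V_t/V_{t_{j+1}})^{1.9}S\qquad(t\ge t_{j+1}).
\end{eqnarray*}
For $1/\Lambda\le\nu\le1$, let
\[
\mathcal M(\nu)=\max\big\{G^{t_{j+1}}-G^t:\ t\le t_{j+1},\ V_t\le\nu V_{t_j}\big\}\ge0 .
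\]
This is the final height of the noise above its minimum over the last part of the block.

\begin{proposition}\label{prop:noise}
There is an absolute constant $C_1$ such that, for $2/\Lambda\le\nu\le\Lambda^{-1/4}$,
\begin{eqnarray}
\E\big[e^{10S}\,\one\{S>\lambda/2\}\mid\cF_{t_j}\big]&\le&\Lambda^{-4},\label{eq:N1}\\
\Prob\big(\cE_{t_{j+1}},\ \mathcal M(\nu)\le13\lambda\Lambda^{-1/2}\mid\cF_{t_j}\big)&\le&\lambda^{C_1}(\nu\Lambda)^{-3/2}.\label{eq:N2}
\end{eqnarray}
\end{proposition}

\subsection{A single pattern}

The noise has long memory, so the stability alone does not describe the state of a pattern. Let $\bar Y^t=\sum_{s\le t_j}(X_{s,t})_\mu$ be the part of the noise already decided at time $t_j$, and define
\[
z=\frac{\Delta_\mu^{t_j}}{\sqrt{n_{t_j}}},\qquad
\zeta=\sup_{t_j\le t<\infty}\Big(\frac{V_{t_j}}{V_t}\Big)^{1.9}\frac{|\bar Y^t-\bar Y^\infty|}{\sqrt{n_{t_j}}},\qquad
P=1+z_-+\zeta .
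\]
The pattern is \emph{exposed} if $z\le4(\zeta+\lambda)$. Its potential $\Pi=\Pi_{j,\mu}$ equals $P^2$ if it is exposed, and $e^{-z}$ otherwise. These quantities are $\cF_{t_j}$-measurable, and $\Pi\le P^2$ always. Primes denote their values at time $t_{j+1}$.

The interference received during the block is measured by
\[
J=\frac1{2\Lambda}+\sum_{t_j<t\le t_{j+1}}|I_\mu^t|\,\one_{\cE_t},\qquad\hat J=J\,\one\{J>1/\Lambda\}.
\]
If $J>1/\Lambda$, the terms with $|I^t_\mu|\le\vartheta$ make up at most half of the sum. Hence
\begin{equation}
\hat J^2\le16K\sum_{t_j<t\le t_{j+1}}(I_\mu^t)^2\,\one\{|I_\mu^t|>\vartheta\}\,\one_{\cE_t}.\label{eq:J}
\end{equation}

\begin{lemma}\label{lem:one}
We have
\[
\E[\Pi';\cE_{t_{j+1}}]\le\tfrac12\Lambda^{-11/10}\,\E[\Pi;\cE_{t_j}]+C\,\E\hat J^2 .
\]
For $t_j<t\le t_{j+1}$, the contribution of $\mu$ to $\E[U_t;\cE_t]$ is at most $C\,\E[\Pi;\cE_{t_j}]+C\,\E\hat J^2$.
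\end{lemma}

\noindent\emph{Proof.} Put $x_t=\Delta_\mu^t/\sqrt{n_{t_j}}$. Since $p\ge0$, eq.~\eqref{eq:dyn} gives, on $\cE_t$ and for $t_j\le s\le t\le t_{j+1}$,
\begin{equation}
x_t\ge x_s+G^t-G^s-2\zeta(V_s/V_{t_j})^{1.9}-J .\label{eq:mono}
\end{equation}
In particular,
\begin{equation}
x_t\ge z-2\zeta-S-J .\label{eq:crude}
\end{equation}

Now work on $\cE_{t_{j+1}}$. Two steps of \eqref{eq:dyn} and Proposition~\ref{prop:dyn}(c) give, for $t_j<s\le t_{j+1}-2$,
\[
(x_{s+2})_-\le\tfrac12(x_s)_-+2\Lambda^{-2}S+2\zeta(V_s/V_{t_j})^{1.9}+J .
\]
Here the term $1/(2\Lambda)$ in $J$ absorbs $C\ell/\sqrt{n_{t_j}}$. Let $1/\Lambda\le\nu\le1/4$, and take $t\le t_{j+1}$ with $V_t\le\nu V_{t_j}$. The preceding $2\lceil\Lambda\rceil$ times all have $V_s\le2\nu V_{t_j}$. We iterate the last inequality over them, starting from \eqref{eq:crude}, and obtain $(x_t)_-\lesssim\nu^{1.9}P+\Lambda^{-2}S+J$. Applying \eqref{eq:mono} between $t$ and $t_{j+1}$, and maximizing over $t$, we get
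\begin{equation}
z'\ge\sqrt\Lambda\,\Big(\mathcal M(\nu)-C_2\big(\nu^{1.9}P+\Lambda^{-2}S+J\big)\Big)\label{eq:reflect}
\end{equation}
with $C_2$ absolute. This is the reflection property. The definition of $S$, and \eqref{eq:reflect} with $\nu=1/\Lambda$, give
\begin{equation}
\zeta'\le\Lambda^{-1.4}\zeta+S,\qquad P'\lesssim\Lambda^{-1.4}P+S+\sqrt\Lambda\,J .\label{eq:Pprime}
\end{equation}
We now condition on $\cF_{t_j}$ and distinguish two cases.

\emph{The pattern is not exposed.} If $S+J\le z/4$, then \eqref{eq:crude} gives $z'\ge\sqrt\Lambda z/4$, while $\zeta'\le z/2$. The pattern is still not exposed, and $\Pi'\le e^{-2z}\le\Lambda^{-4}\Pi$. Otherwise $P\lesssim S+J$ and $\max(S,J)>z/8>\lambda/2$, so that
\begin{equation}
\Pi'\lesssim\Lambda(P+S+J)^2\lesssim\Lambda\big(S^2\,\one\{S>z/8\}+\hat J^2\big).\label{eq:far}
\end{equation}
By \eqref{eq:N1}, the conditional mean of $S^2\,\one\{S>z/8\}$ is at most $\Lambda^{-4}e^{-z}=\Lambda^{-4}\Pi$.

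\emph{The pattern is exposed}, so that $\Pi=P^2\ge1$. If $S>\lambda$ or $J>1/\Lambda$, then \eqref{eq:Pprime} gives
\[
\Pi'\lesssim\Lambda^{-2.8}\Pi+S^2\,\one\{S>\lambda\}+\Lambda^3\hat J^2,
\]
and the middle term has conditional mean at most $\Lambda^{-4}$.

Suppose instead that $S\le\lambda$ and $J\le1/\Lambda$, so that $P'\lesssim\Lambda^{-1.4}P+\lambda$. If $P\ge\Lambda$, then $\Pi'\lesssim\lambda^2\Lambda^{-2}\Pi$. If $P<\Lambda$, choose
\[
\nu=(\sqrt\Lambda P)^{-10/19}\in[\Lambda^{-15/19},\Lambda^{-5/19}] .
\]
Then $z'\ge\sqrt\Lambda\,\mathcal M(\nu)-3C_2$ and $\zeta'\le2\lambda$. When $\mathcal M(\nu)>13\lambda\Lambda^{-1/2}$, the pattern is no longer exposed and $\Pi'\le\Lambda^{-12}$. In the remaining case $\Pi'\lesssim\lambda^2$, and by \eqref{eq:N2} this case has conditional probability at most
\[
\lambda^{C_1}\Lambda^{-21/19}P^{15/19}\le\lambda^{C_1}\Lambda^{-21/19}\Pi .
\]
Since $21/19>11/10$ and $\Lambda$ is large, the first claim follows.

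By \eqref{eq:crude}, the contribution of $\mu$ to $U_t$ on $\cE_t$ is $\lesssim\Lambda(P+S+J)^2$. For an exposed pattern, the second claim follows from \eqref{eq:N1} and $J\le\hat J+1$. A pattern which is not exposed is inactive unless $S+J>z/4$, and in that case the second inequality in \eqref{eq:far} applies.\hfill$\square$

\subsection{Small load\label{sub:cold}}

Define
\[
\bar\Pi_j=V_{t_j}^{-11/10}\sum_\mu\E[\Pi_{j,\mu};\cE_{t_j}],\qquad B=\max_{t\le T}V_t^{-11/10}\,\E[U_t;\cE_t]<\infty,
\]
and let $B_0$ be the same maximum restricted to $t\le t_0$. By \eqref{eq:J} and Proposition~\ref{prop:dyn}(d), in block $j$ we have $\sum_\mu\E\hat J^2\le C\delta^2V_{t_j}^{11/10}B$. Lemma~\ref{lem:one} therefore gives
\[
\bar\Pi_{j+1}\le\tfrac12\bar\Pi_j+C\delta^2B,\qquad B\le B_0+C\max_j\bar\Pi_j+C\delta^2B .
\]
Since $\delta$ is small, $B\le C(\bar\Pi_0+B_0)$.

Markov's inequality gives $\Prob(\cE_t,U_t>k_t)\le BV_t^{1/20}/(\eta N)$. It also gives $\Prob(\cE_T,U_T\ge1)\le BV_T^{11/10}\le CBN^{-1.023}$. Summing Proposition~\ref{prop:good} over the sweeps, we conclude that
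\begin{equation}
\Prob(W^T\text{ is not a solution})\le\frac{C(\bar\Pi_0+B_0)}{\eta N}+2\alpha\sum_tV_t+o(1).\label{eq:final}
\end{equation}

It remains to control the first $t_0$ sweeps. Let $C'$ denote constants which may also depend on $t_0$. For $s\le t\le t_0$, on $\cE_t$, Proposition~\ref{prop:dyn}(a) and the bound on $\|A\|$ give $\|d^s\|\le C\sqrt{U_{s-1}}$. Hence $\|D_{s,t}\|\le C'\sqrt{NU_{s-1}}$. By \eqref{eq:tele} and Proposition~\ref{prop:dyn}(a,b),
\[
U_t\le M+\frac{\|\Delta^t\|^2}{n_t}\le M+C'\Big(\frac{\|Y^t\|^2}N+\sum_{s<t}U_s\Big).
\]
Since $\E\|Y^t\|^2\le tMN$, induction gives $B_0\le C'M$, and also $\sum_\mu\E[z^2;\cE_{t_0}]\le C'M$ at time $t_0$.

Moreover $\|H_{s,t}-H_{s,\infty}\|_\infty\lesssim(V_t/V_s)^2$, so at time $t_0$ we have $\E|\bar Y^t-\bar Y^\infty|^2\le C'NV_t^4$. Bounding the supremum in $\zeta^2$ by a sum gives $\E\zeta^2\le C'$. Thus $\bar\Pi_0\le C'M$. The right side of \eqref{eq:final} is at most $C'\alpha/\eta+o(1)$, which proves Theorem~\ref{thm:cold}.

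\subsection{Starting from an approximate solution\label{sub:warm}}

Here the schedule is constant. We relabel time so that the run starts at $t_0$. Put $V=V_{t_0}$ and $\Omega=R_{t_0}\sqrt{1-V^2}$, so that
\[
h_i^{t_0}=\sqrt{1-V^2}\,|\gamma_i^0|\,W_i^0 .
\]
We set $u^{t_0}=u^{t_0+1}=0$, $U_{t_0}=0$ and $\Delta^{t_0}=AW^0$, and we let $\cE_{t_0}=\cG_{t_0}$ be the event (G1). Sums over time now start at $t_0$, with $D_{t_0,t}=0$ and $X_{t_0,t}=AH_{t_0,t}(h^{t_0})$. Then \eqref{eq:tele} still holds.

Apart from the vanishing of the first messages, the initial condition enters Propositions~\ref{prop:good}--\ref{prop:noise} only through the proof of (G1). That proof covers the present case too, and gives $\Prob(\cG_{t_0})=1-o(1)$. Hence \eqref{eq:final} holds with $B_0=0$ and $\sum_tV_t\le CV$.

We bound $\bar\Pi_0$. For a given pattern, $z=(AW^0)_\mu/\sqrt{NV}$ is deterministic, and
\[
\bar Y^t-\bar Y^\infty=\sum_ia_{\mu i}W_i^0F_t(|h_i^{t_0}|),\qquad F_t=H_{t_0,t}-H_{t_0,\infty}.
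\]
We have $|F_t(h)|\le C(V_t/V)^2e^{-2|h|/V}$. The variables $(V/V_t)^2F_t(|h_i^{t_0}|)$ are therefore independent, identically distributed and bounded by $C$, with first and second absolute moments at most $CV$. Bernstein's inequality and a union bound over $t$ give $\zeta\le CV|z|+S_0$, where $\E e^{10S_0}\le C$.

Take $V$ so small that $CV\le1/8$. For $z\le0$ we get $\E\Pi\le C(1+z^2)$. For $z>0$ the pattern can be exposed only if $z\le8(S_0+\lambda)$, in which case $P\le1+2S_0+\lambda$. This gives $\E\Pi\le Ce^{-z}$.

By \eqref{eq:deficit}, at most $4\epsilon_0N/\kappa^2$ patterns have $z<\kappa/(2\sqrt V)$, and $\sum_\mu z_-^2\le\epsilon_0N/V$. Therefore
\[
\frac{\bar\Pi_0}N\le CV^{-11/10}\Big(e^{-\kappa/(2\sqrt V)}+\frac{\epsilon_0}{\kappa^2}+\frac{\epsilon_0}V\Big).
\]
Neither $C$ nor $\eta$ depends on $t_0$. Choosing first $t_0$ large and then $\epsilon_0$ small makes the right side of \eqref{eq:final} smaller than $\varepsilon$. This proves Theorem~\ref{thm:warm}.

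\section{Conclusions}

With redrawn noise and a reinforcement factor capped slightly above one, the exact MS equations store an extensive number of patterns in $O(\log N)$ sweeps. Each of the two ingredients has a definite role in the proof. Reinforcement reduces the number of undecided synapses geometrically. The noise makes the stabilities rough, so that reflection at zero leaves very few of them close to zero, although MS never asks for a margin.

The smallness of $\alpha$ is needed only to get through a bounded number of initial sweeps. Theorem~\ref{thm:warm} shows that the removal of the last errors works at any load up to $2$, once an approximate solution with a positive margin is available. The largest load which can be reached from $\psi^0=0$ remains open. So does the original version of \cite{BB}, with quenched noise and unbounded reinforcement, where the fluctuations would have to be generated by the messages themselves. We have not treated ternary synapses or networks with two layers.

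\section*{Appendix}

\subsection*{Details of the estimates on the messages}

\emph{Proof of Proposition~\ref{prop:dyn}(a)--(c).} We show by induction that, on $\cE_t\cap\{U_t\le k_t\}$,
\begin{equation}
Nu_\mu^{t+1}\le C\big((\Delta_\mu^t)_-+\ell\big),\qquad\rho_{t+1}g_\mu^{t+1}\le g_\mu^t+2\ell/N .\label{eq:ind}
\end{equation}
Work on $\cE_t$, fix $\mu$, and write $u=u_\mu^t$, $g=g_\mu^t$ and $Q=Q^t_\mu$. Since the schedule is eventually equal to $\rho>1$, the earlier instances of \eqref{eq:ind} give $g\le C\ell/N$. They also give $u\le C\beta_t^2V_t\le\beta_tV_t/2$.

The function $\mathcal N(z)=\sum_j\sgn(\chi_j+z)$ satisfies $\mathcal N(0)=\Delta_\mu^t$ and
\begin{equation}
Q(z-u)\le\mathcal N(z)\le Q(z-u+g).\label{eq:sand}
\end{equation}
By (G2) and $Q(0)=(AW^t)_\mu$, it follows that
\begin{eqnarray}
|\Delta_\mu^t-(AW^t)_\mu+p_\mu^t|&\le&(\delta Nu+C\ell)\,\one\{u>0\},\label{eq:cav}\\
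|\mathcal N(z)-\Delta_\mu^t-2N\omega_tz|&\le&\delta N|z|+C\ell\qquad(|z|\le\beta_tV_t/2).\label{eq:lin}
\end{eqnarray}

Now assume $U_t\le k_t$. For an inactive pattern, \eqref{eq:ind} and (c) are trivial. For an active one, $|\Delta_\mu^t|\le\sqrt{n_tk_t}=\beta_t^2n_t$. The function $\mathcal N$ jumps from $-1$ to $1$ at $z_1=-\chi_{(m)}$, and from $1$ to $3$ at $z_2=-\chi_{(m+1)}=\rho_{t+1}u_\mu^{t+1}$. By \eqref{eq:lin},
\begin{equation}
|z_1|,|z_2|\le\beta_tV_t/2,\qquad|\Delta_\mu^t+2N\omega_tz_2|\le\delta Nz_2+C\ell .\label{eq:z12}
\end{equation}
This gives the first half of \eqref{eq:ind}. It also gives (c), because $\rho\le3/2$ and $\omega_{t+1}/\omega_t$ is close to $1$ for $t>t_0$.

If $z_2-z_1>g$, then by \eqref{eq:sand} $Q$ is constant on an open interval of length $z_2-z_1-g$. By (G2) this length is at most $2\ell/N$. Since $\rho_{t+1}g_\mu^{t+1}\le z_2-z_1$, the induction is complete.

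The statements about $u^{t+1}$ in (a) follow from \eqref{eq:ind} and (G3). Then (b) follows from \eqref{eq:cav}, since $\ell\le\delta\sqrt{n_t}$. If $F\ge1$ patterns are active, then $F\le U_t\le k_t$, and (G4) with Jensen's inequality gives
\[
N\sum_\mu g_\mu^{t+1}\le\frac F\delta\log\frac N{V_tF}\le\frac2\delta\sqrt{Fk_t}\,L_t\le\beta_t\sqrt{n_tU_t}.
\]
Together with \eqref{eq:e}, this proves the rest of (a).\hfill$\square$

\medskip
Let $v$ be a $k_t$-sparse unit vector. By (A1), the sum of $(A^Tv)_i^2$ over any $k_t$ indices is at most $C_0k_tL_t$. In particular, fewer than $k_t$ indices have $(A^Tv)_i^2>C_0L_t$. We call these indices \emph{exceptional} for $v$.

\begin{lemma}\label{lem:shift}
On $\cG_t$, suppose that $|y_i|\le|d_i^{t+1}|$ for all $i$. Then for every Lipschitz $f$ and all $k_t$-sparse unit vectors $v,w$,
\[
\sum_i\Big|f\Big(\frac{h_i^t+y_i}{V_t}\Big)-f\Big(\frac{h_i^t}{V_t}\Big)\Big|\,\big|(A^Tv)_i(A^Tw)_i\big|\le\beta_tn_t|f|_1 .
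\]
\end{lemma}

\noindent\emph{Proof.} Let $|f|_1=1$. The indices which are exceptional for $v$, for $w$, or for the direction of $u^{t+1}$ contribute at most $Ck_tL_t$. At every other index, Proposition~\ref{prop:dyn}(a) gives $|y_i|\le C\beta_t^2\sqrt{L_t}\,V_t\le V_t$. The corresponding term is thus at most $C\beta_t^2L_t^{3/2}e^{-|h_i^t|/V_t}$. We sum these using (G1), and conclude by \eqref{eq:beta}.\hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{prop:dyn}(d).} Let $\|x\|_{[k]}$ be the largest Euclidean norm of at most $k$ entries of $x$. For an even function $f$, define
\[
D_s(f)=V_{s-1}^{-1}\,A\,\mathrm{diag}(\bar f_i)\,d^s,\qquad\bar f_i=\int_0^1f\Big(\frac{h_i^{s-1}+yd_i^s}{V_{s-1}}\Big)dy .
\]
We claim that, on $\cG_{s-1}$,
\begin{equation}
\|D_s(f)-Nm_{s-1}(f)u^s\|_{[k_{s-1}]}\le C\delta|f|_2\sqrt{n_sU_{s-1}} .\label{eq:resp}
\end{equation}
To see this, take the scalar product with a $k_{s-1}$-sparse unit vector $v$, and split $d^s$ as in \eqref{eq:e}. By (G1) and Lemma~\ref{lem:shift}, the part $A^Tu^s$ gives $Nm_{s-1}(f)\langle v,u^s\rangle$, up to an error of at most $2\delta^2|f|_2N\|u^s\|$. The same two estimates and the Cauchy--Schwarz inequality give $\sum_i|\bar f_i||(A^Tv)_i|\le C|f|_2n_s$. The part $e^s$ therefore contributes at most $C|f|_2N\|e^s\|_\infty$. Part (a) now gives \eqref{eq:resp}.

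Differentiating $H_{s-1,t}$ shows that $D_{s,t}=D_s(2\varphi_b)$, where $b=1-V_t^2/V_{s-1}^2\in[c,1]$. Moreover $m_{s-1}(\varphi_b)=\omega_t$. Hence
\[
\|D_{t,t}-p^t\|_{[k_t]}\le C\delta\sqrt{n_tU_{t-1}} .
\]
For $s<t$ we have $D_{s,t}-D_{s,t-1}=D_s(f)$, with $|f|_2\le C(V_t/V_s)^2$ and $|m_{s-1}(f)|=2|\omega_t-\omega_{t-1}|\le CV_t^2$. Hence
\[
\|D_{s,t}-D_{s,t-1}\|_{[k_t]}\le C(\delta+V_s^2)(V_t/V_s)^2\sqrt{n_sU_{s-1}} .
\]
Subtract \eqref{eq:tele} at times $t$ and $t-1$, and use (b) at both times. This gives
\[
\|I^t\|_{[k_t]}\le C\sum_{s<t}(\delta+V_s^2)(V_t/V_s)^{3/2}\sqrt{U_s}.
\]
We apply the Cauchy--Schwarz inequality with $\sum_{s<t}V_t/V_s\le C$, and use $V_s^4(V_t/V_s)^{1/2}\le V_t^{1/2}\le\delta^2$. The result is
\[
\|I^t\|_{[k_t]}^2\le C\delta^2\sum_{s<t}(V_t/V_s)^{3/2}U_s .
\]
Since $U_s\le k_s\le2k_t(V_s/V_t)^{21/20}$, the right side is at most $C\delta^2k_t<\vartheta^2k_t$. Thus fewer than $k_t$ entries of $I^t$ exceed $\vartheta$ in modulus, and (d) follows.\hfill$\square$

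\subsection*{Details of the estimates on the fields}

We prove Proposition~\ref{prop:good}. We use Freedman's inequality \cite{Freedman}: a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, ends outside $[-y,y]$ with probability at most $2\exp(-y^2/(2\sigma^2+2by))$. The variables $\gamma_i^s$ are revealed one at a time.

\emph{Condition (G1).} The even functions with $|f|_2\le1$ form a totally bounded set for the norm $\sup e^{|x|}|f(x)|$. Errors in this norm are controlled by the case $f=e^{-|x|}$. Using also $1/4$-nets for the vectors, it is enough to obtain accuracy $\delta^2/4$ for a fixed finite set of even functions with $|f|_1\le2$, and for $e^{Ck_tL_t}$ fixed pairs $v,w$.

Fix such $f,v,w$. Put $q_i=(A^Tv)_i(A^Tw)_i$, except that $q_i=0$ when $i$ is exceptional for $v$ or $w$. Then $|q_i|\le C_0L_t$. For $s\le t$, define
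\[
f_s(x)=\frac{V_s}{V_t}\,\E f\Big(\frac{V_sx+\sqrt{V_s^2-V_t^2}\,Z}{V_t}\Big),\qquad
\Sigma_s=\frac1{n_s}\sum_if_s(h_i^s/V_s)\,q_i .
\]
For $s<t$, $f_s$ is the convolution of $b^{-1}f(\cdot/b)$ with $\varphi_{1-b^2}$, where $b=V_t/V_s\le1-c$. Hence $|f_s|_1\le C$, uniformly in $s\le t$. The sum in (G1) differs from $\Sigma_t$ by at most $Ck_tL_t/n_t\le\beta_t$. By (A1) and (A2), $\Sigma_0=m_t(f)N^{-1}\sum_iq_i$ is within $C\beta_t$ of $m_t(f)\langle v,w\rangle$.

By \eqref{eq:h},
\[
\E[\Sigma_{s+1}\mid\cF_s]=\frac1{n_s}\sum_if_s\Big(\frac{h_i^s+d_i^{s+1}}{V_s}\Big)q_i .
\]
The vectors $v,w$ are also $k_s$-sparse. On $\cG_s$, Lemma~\ref{lem:shift} therefore shows that this conditional mean is within $C\beta_s$ of $\Sigma_s$. By \eqref{eq:beta}, these errors add up to at most $C\delta^5$.

Given $\cF_s$, the terms of $\Sigma_{s+1}$ are independent and bounded by $CL_t/n_t$. On $\cG_s$, by (G1) and Lemma~\ref{lem:shift}, their total variance is at most
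\[
CL_t^2n_s^{-2}\sum_ie^{-|h_i^s+d_i^{s+1}|/V_s}\le CL_t^2/n_s .
\]
The martingale part of $\Sigma$, stopped at the first time which is not good, thus has total conditional variance at most $CL_t^2/n_t$. Its modulus exceeds $\delta^2/8$ with probability at most $2\exp(-c\delta^4n_t/L_t^2)$. By \eqref{eq:beta}, the union bound over $f,v,w$ leaves a probability at most $e^{-k_t}$ that $\cG_{t-1}$ holds and (G1) fails at time $t$.

For the initial condition of Sec.~\ref{sub:warm}, the argument starts from $\Sigma_{t_0}$. Because $f_{t_0}$ is even, $\E\Sigma_{t_0}=m_t(f)N^{-1}\sum_iq_i$. Its terms are independent, bounded by $CL_t/n_t$, and have total variance at most $CL_t^2/n_{t_0}$. It is therefore one more step of the same martingale, and the same bound holds for all $t\ge t_0$.

\emph{Condition (G2).} Condition on $\cF_{t-1}$ and assume $\cG_{t-1}$. The variables $a_{\mu j}h_j^t$ are independent, and the sum of their densities at $y$ is
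\[
\sum_j\varphi_{\theta_t^2}(h_j^{t-1}+d_j^t-a_{\mu j}y).
\]
By (G1) and Lemma~\ref{lem:shift}, this is within $C\delta^2N$ of $N\omega_t$ at $y=0$, and its derivative is at most $CN/V_t$ in modulus for $|y|\le V_t$. It is thus within $C\delta^2N$ of $N\omega_t$ for all $|y|\le2\beta_tV_t$.

Now $Q^t_\mu(z')-Q^t_\mu(z)$ is twice the number of these variables in $[-z',-z)$. By Bernstein's inequality, the estimate in (G2) holds for fixed $\mu,z,z'$ with half of the allowed error, except with probability $2e^{-c\delta\ell}$. We take a union bound over $\mu$ and over a grid of mesh $1/N$, and use the monotonicity of $Q^t_\mu$. The total failure probability is $o(1/T)$.

\emph{Condition (G4).} Keep the same conditioning. Let $\mathcal J$ be the set of indices with $|h_j^{t-1}+d_j^t|\le V_{t-1}$. Applying (G1) and Lemma~\ref{lem:shift} to $(1-|x|)_+$ gives $|\mathcal J|\ge cn_t$. For each $\mu$, the $\chi_j$ are independent Gaussian variables, and those with $j\in\mathcal J$ have density at least $c/V_t$ on $[-2V_t,2V_t]$. By Chernoff's bound, except with probability $o(1/T)$, every $\mu$ has at least $c'n_t$ indices $j\in\mathcal J$ with $\chi_j<-V_t$. Here $c'>0$ depends only on the schedule.

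Fix $\mu$, and condition also on the indices and values of the $m$ largest $\chi_j$. Let $\mathcal A_\mu$ be the event that $|\chi_{(m)}|\le V_t$ and that at least $c'n_t$ indices of $\mathcal J$ are not among these $m$. The remaining variables are independent, each conditioned to lie below $\chi_{(m)}$. On $\mathcal A_\mu$, for $0\le y\le V_t$, the conditional probability that $\chi_{(m)}-\chi_{(m+1)}>y$ is therefore at most $(1-cy/V_t)^{c'n_t}\le e^{-cc'Ny}$. Since $\delta$ is small,
\[
\E\Big[\one_{\mathcal A_\mu}\exp\big(\delta N\min\{\chi_{(m)}-\chi_{(m+1)},V_t\}/\rho_{t+1}\big)\,\Big|\,\cF_{t-1}\Big]\le2 .
\]
Suppose that $\cE_t$, (G3) and the Chernoff event hold. By \eqref{eq:z12}, every active pattern then satisfies $\mathcal A_\mu$ and $\chi_{(m)}-\chi_{(m+1)}\le V_t$. By Markov's inequality, the probability that these events hold and (G4) fails is at most $2MV_t/N=2\alpha V_t$. This completes the proof.\hfill$\square$

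\subsection*{Details of the estimates on the noise}

We prove Proposition~\ref{prop:noise}. All probabilities are conditional on $\cF_{t_j}$.

\emph{Covariances.} On $\cG_{s-1}$, the conditional covariance of $(X_{s,t})_\mu$ and $(X_{s,t'})_\mu$ equals $\sum_if((h_i^{s-1}+d_i^s)/V_{s-1})$, where
\[
f(x)=\mathrm{Cov}\big(H_{s,t}(V_{s-1}x+\theta_sZ),\,H_{s,t'}(V_{s-1}x+\theta_sZ)\big).
\]
This function is even, and $|f|_2\le C$. Also $|m_{s-1}(f)-\omega_\infty\int f|\le CV_{s-1}^2|f|_2$. By (G1) and Lemma~\ref{lem:shift}, the covariance is therefore $n_{s-1}\omega_\infty\int f$, up to an error $C\delta|f|_2n_{s-1}$.

The main term is the value for fields which receive no messages and are spread according to Lebesgue measure. That measure is invariant under Gaussian increments, and martingale increments are orthogonal. Put $\tau_t=1-(V_t/V_{t_j})^2$, and let $\mathsf w$ be a Brownian motion. Summing over $s$ and dividing by $n_{t_j}$, the main terms for $t,t'\le t_{j+1}$ give $\Gamma(\tau_t,\tau_{t'})$, where
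\begin{equation}
\Gamma(\tau,\tau')=\omega_\infty\int\mathrm{Cov}\big(\sgn(h+\mathsf w_\tau),\sgn(h+\mathsf w_{\tau'})\big)\,dh
=\frac2\pi\Big(\sqrt{\tau+\tau'}-\sqrt{|\tau-\tau'|}\Big).\label{eq:Gamma}
\end{equation}
The last equality follows from $\int(1-\sgn(h+x)\sgn(h+y))\,dh=2|x-y|$.

\emph{Proof of \eqref{eq:N1}.} Within the block, $\tau_t-\tau_{t-1}\le2\Lambda^{-8}$. By \eqref{eq:Gamma}, for small $\delta$ the martingales which define $G^t$ and $\Lambda^2(G^t-G^{t-1})$ have total conditional variance $\lesssim1$.

For $t\ge t_{j+1}$, repeat the covariance computation with the function $H_{s,t}-H_{s,\infty}$, whose modulus is at most $C(V_t/V_s)^2e^{-2|h|/V_s}$. The total conditional variance of $G^t-G^\infty$ is at most
\[
\frac{\omega_\infty}{V_{t_j}}\int(H_{t_{j+1},t}-H_{t_{j+1},\infty})^2dh+C\delta\Big(\frac{V_t}{V_{t_{j+1}}}\Big)^4\lesssim\frac1\Lambda\Big(\frac{V_t}{V_{t_{j+1}}}\Big)^4 .
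\]
So $\Lambda^{1/2}(V_{t_{j+1}}/V_t)^2(G^t-G^\infty)$ also has total conditional variance $\lesssim1$.

In all three cases each increment is at most $C/\sqrt{n_{t_j}}=o(1)$. For $y\ge\lambda/2$, Freedman's inequality thus gives the tail $2e^{-c_0\lambda y}$, with $c_0$ absolute. In the third case we apply it at the level $y(V_{t_{j+1}}/V_t)^{0.1}$, which makes the sum over $t$ converge. A union bound gives $\Prob(S>y)\lesssim\Lambda^9e^{-c_0\lambda y}$ for $y\ge\lambda/2$. For large $\Lambda$, this implies \eqref{eq:N1}.

\emph{Proof of \eqref{eq:N2}.} Put $y=14\lambda\Lambda^{-1/2}$. Take a smooth function of $(G^t)_{t_j<t\le t_{j+1}}$ with values in $[0,1]$, equal to $1$ when $\mathcal M(\nu)\le13\lambda\Lambda^{-1/2}$ and to $0$ when $\mathcal M(\nu)>y$. Its first three derivatives can be bounded by $C$.

On $\cG_{s-1}$, the contribution of sweep $s$ to this vector is a sum of conditionally independent centred vectors of size $o(1)$. Its covariance is within $C\delta$ of the deterministic main term found above. By Lindeberg's replacement argument, substituting an independent Gaussian vector with that deterministic covariance changes the expectation by at most $C\delta+o(1)$. We do this from the last sweep to the first. Since the test function is non-negative, the indicator of $\cG_{s-1}$ can be replaced by that of $\cG_{s-2}$ after each step. Up to $C\delta+o(1)\le\Lambda^{-2}$, the probability in \eqref{eq:N2} is therefore at most that of the event
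\begin{equation}
\mathsf G(\tau_{t_{j+1}})-\mathsf G(\tau_t)\le y\quad\text{for all }\tau_t\in[1-\nu^2,1-\Lambda^{-2}],\label{eq:event}
\end{equation}
where $\mathsf G$ is a centred Gaussian process with covariance $\Gamma$.

Following \cite{LN}, let $\tilde{\mathsf G}$ be an independent centred Gaussian process with covariance
\[
\frac2\pi\big(\sqrt\tau+\sqrt{\tau'}-\sqrt{\tau+\tau'}\big)=\pi^{-3/2}\int_0^\infty(1-e^{-x\tau})(1-e^{-x\tau'})\,x^{-3/2}dx .
\]
It has smooth paths on $[1/2,1]$, and $\mathsf B=\mathsf G+\tilde{\mathsf G}$ is a constant multiple of a fractional Brownian motion of Hurst index $1/4$. By Gaussian concentration, two properties hold outside an event of probability $\Lambda^{-2}$. First, $\tilde{\mathsf G}$ is $\lambda$-Lipschitz on $[1/2,1]$. Second, $\mathsf B$ varies by at most $\Lambda^{-1/2}$ on every subinterval of $[0,1]$ of length $2\Lambda^{-8}$.

Since $\nu^2\le\Lambda^{-1/2}$, these two properties and \eqref{eq:event} imply
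\[
\sup_{0\le\tau\le\nu^2/2}\big(\mathsf B(\tau_{t_{j+1}})-\mathsf B(\tau_{t_{j+1}}-\tau)\big)\le3y .
\]
The process in the supremum has the same law as $\mathsf B$. We now use Molchan's theorem \cite{Molchan}, in the form of \cite[Corollary 2]{Aurzada}: for Hurst index $1/4$ there is a constant $C_3$ such that
\[
\Prob\Big(\sup_{[0,1]}\mathsf B\le x\Big)\le x^3|\log x|^{C_3}\qquad\text{for all small }x>0 .
\]
By self-similarity we apply this with $x=3y(\nu^2/2)^{-1/4}$, which satisfies $\Lambda^{-1/2}\le x\lesssim\lambda(\nu\Lambda)^{-1/2}$. The resulting probability is $\lesssim\lambda^{3+C_3}(\nu\Lambda)^{-3/2}$, and this bound is trivial when $x$ is not small. The two errors $\Lambda^{-2}$ are smaller than $(\nu\Lambda)^{-3/2}$, so \eqref{eq:N2} follows.\hfill$\square$

\end{document}
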